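# Error Amplification in RBF Finite Automata Is Governed by Simple Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

A recurrent network that recognizes a regular language with $n$ analog state units may have to magnify perturbations of its state. The least possible magnification, over inputs of unlimited length, is shown to lie between $c_\varepsilon\,\mu^{(1-\varepsilon)/(n-1)}$ and $300\,\mu^{1/(n-1)}$ for every regular language, every $n\ge3$, every norm and every $\varepsilon>0$. Here $\mu$ is the largest minimal permutation degree of a nonabelian simple group dividing the syntactic monoid ($\mu=2$ if there is none), and $c_\varepsilon>0$ depends only on $\varepsilon$. The number of automaton states plays no role. In particular, all solvable languages are recognized with three state units and a magnification bounded by one absolute constant. The upper bound is attained by RBF (radial basis function) networks. The lower bound holds for any architecture, activation function and precision.

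*Key words:* Radial basis function; Recurrent neural network; Finite automaton; Stability; Krohn–Rhodes decomposition; Finite simple group

## 1 Stable Recurrent Networks and Finite Automata

Šorel and Šíma [23] implemented any automaton with $m$ states by a recurrent network of $O(\sqrt{m\log m})$ RBF units with the maximum norm. About $\log_2m$ of these units carry the state from one input symbol to the next. They showed that small errors in the state do not grow when the slope of the activation function near the code values is bounded by the width of the units, and they asked for a treatment of general norms. For the linear activation function their slope condition holds everywhere, so that no error of any size ever grows.

This property has a natural quantitative form. Call the *amplification* of a network the least $\Lambda$ such that no input word increases the distance between two analog states by a factor greater than $\Lambda$. It bounds the accumulation of rounding errors. It also bounds the derivative of any later state with respect to any earlier one, whose explosion is a basic obstacle to gradient learning [1,18]. The use of analog automata as starting points for such learning was a motivation of [23].

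Both extremes have been studied. If amplification is ignored, a fixed number of analog units can even simulate Turing machines [22]. Strictly contractive networks forget their past [15]. If $\Lambda=1$ in the maximum norm, every bounded orbit of a single map converges to a cycle of length at most $\max_k2^k\binom nk\le3^n$ (Lemmens and Scheutzow [11]), so counting modulo $m$ requires $\log_3m$ state units. Algebraic automata theory has also been used to describe what particular architectures can express [9,12]. We are not aware of earlier work that determines the amplification which a given language forces on all architectures.

The present paper determines this quantity. Let $\Lambda(L,V)$ be the infimum of the amplifications of networks that recognize $L$ with states in an $n$-dimensional normed space $V$. We prove that, for $n\ge3$,

$$c_\varepsilon\,\mu(L)^{(1-\varepsilon)/(n-1)}\ \le\ \Lambda(L,V)\ \le\ 300\,\mu(L)^{1/(n-1)},\tag{1}$$

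where $\mu(L)$ depends only on the nonabelian simple groups involved in $L$. One can take $\varepsilon=0$ unless classical groups of unbounded dimension occur. Thus the choice of norm hardly matters, and neither does the amount of counting and resetting that the automaton performs.

Section 2 fixes the definitions. Section 3 proves the upper bound. The automaton is decomposed into a Krohn–Rhodes cascade [10], which acts on a rooted tree by nonexpansive maps (cf. Rhodes [21]). We replace each vertex that belongs to a counter by a rotating polygon, place the resulting space in $V$ at rapidly decreasing scales, and retract $V$ onto it. The Lipschitz constants do not accumulate with the depth of the cascade.

Section 4 proves the lower bound. A network may represent one automaton state by infinitely many analog states at arbitrary scales, so it is not enough to count code points. Instead, we extract a compact group from the network and use the product theorem for simple groups [2,7,19] to find many well separated curves in a single ball. Curves occupy more room than points, which accounts for the exponent $n-1$. Related links between product growth and the structure of finite groups appear in [3,16]. Section 5 gives examples, and Section 6 lists open problems.

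## 2 Preliminaries

### 2.1 RBF Networks

An *RBF unit* with center $c$, width $b>0$ and activation function $\sigma$ maps its input vector $y$ to $\sigma(\|y-c\|/b)$. As in [23], one input symbol is processed by a feedforward network of such units, updated layer by layer. The network reads the symbol and the values of $n$ *state units*, and it produces their new values. The other units retain no information between symbols.

Errors in the state are measured in an arbitrary normed space $V=(\mathbb R^n,\|\cdot\|)$, whose norm need not be the one used inside the units. Closed balls in $V$ are denoted by $B(z,r)$, and $|\cdot|$ is the Euclidean norm in the plane.

A set is *polyhedral* if it is a finite union of closed convex polyhedra. A continuous map is *piecewise linear* if its graph is polyhedral. By Fourier–Motzkin elimination, this class is closed under the compositions and the maximizations over polyhedral sets used below.

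### 2.2 Neuromata and Their Amplification

A *neuromaton* in $V$ over a finite alphabet $\Sigma$ consists of a compact path-connected *state space* $X\subset V$ (normally a cube), maps $F_a:X\to X$ for $a\in\Sigma$, and an initial state $x_0\in X$. For $w=a_1\dots a_k$ put $F_w=F_{a_k}\circ\dots\circ F_{a_1}$. The neuromaton *recognizes* $L\subseteq\Sigma^*$ if there is a *margin* $\gamma>0$ such that

$$\|F_w(x_0)-F_{w'}(x_0)\|\ge\gamma\qquad\text{for all }w\in L,\ w'\notin L.\tag{2}$$

Its *amplification* is the least $\Lambda\ge1$ for which

$$\|F_w(x)-F_w(y)\|\le\Lambda\|x-y\|\qquad\text{for all }w\in\Sigma^*,\ x,y\in X.\tag{3}$$

By telescoping, errors $e_1,e_2,\dots$ that keep the state in $X$ change any later state by at most $\Lambda\sum_t\|e_t\|$.

Nothing is assumed here about how the maps $F_a$ are computed. We speak of an *RBF neuromaton* if they and the acceptance bit are computed as in Section 2.1.

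### 2.3 Simple Groups and Cascades

The *syntactic monoid* $M(L)$ of a regular language $L$ is the transition monoid of its minimal automaton. A group *divides* a finite monoid if it is a homomorphic image of a subsemigroup. This relation is transitive.

For a finite simple group $T$, let $\mu(T)$ be the least index of a proper subgroup. Equivalently, it is the least number of points on which $T$ acts faithfully. Define

$$\mu(L)=\max\bigl(\{2\}\cup\{\mu(T)\,;\ T\text{ is nonabelian, simple and divides }M(L)\}\bigr).\tag{4}$$

The language is *solvable* if there is no such $T$.

A *cascade* is an automaton with state set $\Omega_1\times\dots\times\Omega_\ell$ in which a symbol changes the $j$th coordinate by a map $\Omega_j\to\Omega_j$ that depends only on the symbol and on the old values of the first $j-1$ coordinates. The Krohn–Rhodes theorem [10] states that $L$ is recognized by a cascade in which each component either has two states or is a simple group dividing $M(L)$ and acting on itself by multiplication.

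A nonabelian component $T$ can be replaced by $\mu(T)$ components with $\mu(T)$ states each, which store the images of all points in a faithful action. Hence $L$ is recognized by a cascade whose components are of two kinds:

- a *small component*, with $|\Omega|\le\mu(L)$, for which all maps are admissible;
- a *counter*, with $\Omega=\mathbb Z_p$ and $p\ge3$, for which only translations are admissible.

## 3 The Construction of a Stable RBF Neuromaton

Each component will be represented by a *module*. This is a convex polygon $\Pi$ in the Euclidean plane, possibly a single point, with finitely many segments $I_j$ attached by one end at points $a_j\in\Pi$. A point $z$ of the module has a *foot* $\pi(z)\in\Pi$ and *heights* $\tau_j(z)\ge0$ along the segments, of which at most one is positive. The path metric is

$$d(z,z')=|\pi(z)-\pi(z')|+\sum_j|\tau_j(z)-\tau_j(z')|.\tag{5}$$

Lemma 1 adapts the extension formula of McShane [14] to modules, and Lemma 2 places one module in $V$. In both lemmas the unit ball of $V$ is assumed to be a polytope.

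**Lemma 1** *Let $P\subseteq V$ be polyhedral, and let $f$ be a piecewise linear $\kappa$-Lipschitz map of $P$ onto a module $Z$. Then $f$ extends to a piecewise linear $4\kappa$-Lipschitz map $D:V\to Z$.*

PROOF. Define

$$h_j(x)=\max_{y\in f^{-1}(I_j)}\bigl(\tau_j(f(y))-\kappa\|x-y\|\bigr).\tag{6}$$

This function is $\kappa$-Lipschitz, does not exceed the length of $I_j$, and equals $\tau_j\circ f$ on $f^{-1}(I_j)$. Apply the Lipschitz condition for $f$ at points where the maxima are attained. By (5) and the triangle inequality,

$$h_j(x)+|a_j-a_{j'}|+h_{j'}(x')\le\kappa\|x-x'\|\qquad\text{for }j\ne j',\tag{7}$$

$$h_j(x)+|a_j-f(x')|\le\kappa\|x-x'\|\qquad\text{for }x'\in f^{-1}(\Pi).\tag{8}$$

Taking $x=x'$ shows that at most one $h_j$ is positive at any point, and that none is positive on $f^{-1}(\Pi)$.

Put $g=f$ on $f^{-1}(\Pi)$ and $g=a_j$ on $\{h_j\ge0\}$. By (7) and (8), $g$ is well defined and $\kappa$-Lipschitz. Extend each of its two coordinates to $V$ by a formula of the form (6), and compose the result with the nearest-point projection onto $\Pi$. This gives a piecewise linear $\sqrt2\kappa$-Lipschitz extension $\bar g:V\to\Pi$.

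Let $D(x)$ have foot $\bar g(x)$ and heights $\max(0,h_j(x))$. This is a point of $Z$, and $D$ extends $f$. At most two heights contribute to any distance (5). Hence the Lipschitz constant of $D$ is at most $(\sqrt2+2)\kappa\le4\kappa$. $\Box$

The module of a component with state set $\Omega$ is defined as follows.

- For a small component, $\Pi=\{0\}$, and one *leg* of length $\lambda=1$ is attached for each $\omega\in\Omega$.
- For a counter, $\Pi$ is the regular $p$-gon inscribed in the unit circle, and one leg of length $\lambda=1/p$ is attached at each vertex, in cyclic order.

In both cases a *stem* of length 4 is attached at $0$. Its free end is denoted by $*$, and the free ends of the legs are identified with the elements of $\Omega$.

Every admissible map of $\Omega$ extends to a piecewise linear nonexpansive map of the module that fixes the stem. For a small component it sends legs isometrically onto legs. For a counter it is a rotation.

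**Lemma 2** *Let $n\ge3$ and $\kappa=32\,\mu(L)^{1/(n-1)}$. Let $Z$ be the module of a component, and put $\rho=\lambda/(8\kappa)$. For every unit vector $v\in V$ there are piecewise linear maps $E:Z\to B(0,4)$ and $D:V\to Z$ such that*

*(a) $E$ is nonexpansive, $D$ is $8\kappa$-Lipschitz, and $D\circ E$ is the identity;*

*(b) $E(*)=4v$, and $D(x)=*$ whenever $\|x\|\ge4$;*

*(c) for each $\omega\in\Omega$, the point $E(\omega)$ lies on the boundary of a ball $B_\omega$ of radius $\rho$ on which $D$ has the constant value $\omega$.*

PROOF. We first construct a nonexpansive $E$ that maps the stem isometrically onto $[0,4v]$, maps each leg isometrically onto a straight segment, and satisfies

$$d(z,z')\le\kappa\|E(z)-E(z')\|.\tag{9}$$

For a small component put $\vartheta=4/\kappa$. Choose a maximal set $U\ni v$ of unit vectors with pairwise distances at least $\vartheta$. The balls of radius $2\vartheta$ around $U$ cover the shell $1-\vartheta\le\|x\|\le1$. Comparing volumes gives $|U|(2\vartheta)^n\ge1-(1-\vartheta)^n\ge\vartheta$, so

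$$|U|\ge\tfrac12\,4^{n-1}\mu(L)\ge\mu(L)+1.$$

Map the legs onto segments $[0,u]$ with distinct $u\in U\setminus\{v\}$. For $s\ge t\ge0$ and distinct $u,u'\in U$, the norm $\|su-tu'\|$ is at least $s-t$ and also at least $s\vartheta-(s-t)$. It is therefore at least $s\vartheta/2\ge(s+t)/\kappa$, which proves (9).

For a counter choose a linear functional $\varphi$ of norm one with $\varphi(v)=1$. Its kernel has dimension at least two. By John's ellipsoid theorem, there is a linear map $J:\mathbb R^2\to\ker\varphi$ with $|b|/\sqrt2\le\|Jb\|\le|b|$. Map the polygon by $J$, the stem in direction $v$, and all legs in direction $-v$.

Write $x=E(z)-E(z')=Jb+hv$, where $b=\pi(z)-\pi(z')$. Then $|h|=|\varphi(x)|\le\|x\|$ and $|b|\le2\sqrt2\|x\|$. We have $d(z,z')=|b|+|h|$ unless the two points lie on different legs. In that case $|b|\ge2\sin(\pi/p)\ge4/p$, so $d(z,z')\le2|b|$. Thus (9) holds even with 8 in place of $\kappa$.

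In either case, let $u_\omega$ be the unit direction of the leg ending at $E(\omega)$, and put $B_\omega=B(E(\omega)+\rho u_\omega,\rho)$. Define $f=E^{-1}$ on $E(Z)$, $f=\omega$ on $B_\omega$, and $f=*$ on $\{\|x\|\ge4\}$. The following estimates, together with (9), show that $f$ is well defined and $2\kappa$-Lipschitz.

- A point of the leg $\omega$ at distance $t$ from its free end is at distance at least $t$ from $B_\omega$.
- If $z$ is not on that leg, then $d(\omega,z)\ge\lambda$. The distance from $B_\omega$ to $E(z)$, and to $B_z$ when $z\in\Omega$, is at least $d(\omega,z)/\kappa-4\rho\ge d(\omega,z)/(2\kappa)$.
- The point $tv$ of the stem is at distance $4-t$ from $\{\|x\|\ge4\}$.
- The rest of $E(Z)$ and the balls $B_\omega$ lie in $B(0,3)$, while all of $Z$ is within distance 6 of $*$.

Lemma 1 now provides $D$. $\Box$

**Theorem 3** *Let $L$ be a regular language and let $V$ be any normed space of dimension $n\ge3$. Then $L$ is recognized by an RBF neuromaton whose state space is a cube in $V$ and whose amplification is at most $300\,\mu(L)^{1/(n-1)}$. The units can employ the $\ell_1$ norm and the activation function $\sigma(\xi)=\xi$, or the Euclidean norm and the activation functions $\xi$, $\xi^2$ and $\sqrt\xi$.*

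PROOF. Every norm is within a factor $1.1$ of a norm whose unit ball is a polytope. It therefore suffices to achieve amplification $8\kappa=256\,\mu(L)^{1/(n-1)}$ for such a norm.

Take the cascade from Section 2.3. Let $\rho_j$ be the radius in Lemma 2 for its $j$th component, and put $s_1=1$ and $s_{j+1}=\rho_js_j/4$. For each $j\le\ell$ and each prefix $u=\omega_1\dots\omega_{j-1}$ of a cascade state, let $Z_u$ be a copy of the $j$th module scaled by $s_j$. Glue the point $*$ of $Z_{u\omega}$ to the point $\omega$ of $Z_u$, and give the resulting tree of modules $\mathcal Z$ its path metric. The cascade states are the leg ends on the last level.

A symbol $a$ sends each prefix $u$ to a prefix $u'$ of the same length and applies an admissible map to the next coordinate. Extend this map to $Z_u\to Z_{u'}$ as above. The extensions agree at the gluing points, so they define a nonexpansive map $\Phi_a:\mathcal Z\to\mathcal Z$.

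Next, place the modules in $V$ from the root downwards. The root receives the ball $B(0,4)$ and the maps from Lemma 2. Suppose that $Z_u$ has been placed in a ball $B_u$ of radius $4s_j$, with maps $E_u$ and $D_u$. Property (c) gives a ball $B_{u\omega}$ of radius $4s_{j+1}$ with $E_u(\omega)$ on its boundary. Place $Z_{u\omega}$ in this ball by a translated and scaled copy of Lemma 2, choosing $v$ so that $E_{u\omega}(*)=E_u(\omega)$. Scaling both the module and its image preserves the Lipschitz constants. The maps $E_u$ combine into a nonexpansive map $E:\mathcal Z\to V$.

By (b) and (c), the balls $B_{u\omega}$ are pairwise disjoint and lie in the interior of $B_u$. Let $R_u$ be $B_u$ with the interiors of its children's balls removed, and add the exterior of $B(0,4)$ to the region of the root. Define $D=D_u$ on $R_u$. These definitions agree on common boundaries, again by (b) and (c).

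Every segment in $V$ splits into finitely many subsegments, each within one region. Hence $D:V\to\mathcal Z$ is $8\kappa$-Lipschitz, whatever the depth $\ell$. By (a) and (c), $E_u(Z_u)$ meets $B_{u\omega}$ only in the boundary point $E_u(\omega)$. Thus $E_u(Z_u)\subseteq R_u$, and $D\circ E$ is the identity.

Put $F_a=E\circ\Phi_a\circ D$. For every nonempty word $w=a_1\dots a_k$,

$$F_w=E\circ\Phi_{a_k}\circ\dots\circ\Phi_{a_1}\circ D,\tag{10}$$

which is $8\kappa$-Lipschitz on all of $V$. After a translation, $E(\mathcal Z)$ lies in a cube $X=[0,R]^n$. Start at the image of the initial cascade state. The finitely many cascade states have distinct images, so (2) holds.

It remains to compute these maps by RBF units. Encode the symbols by distinct integers. The coordinatewise expression $\max_{b\in\Sigma}(F_b(x)-R|a-b|)$ is piecewise linear in $(x,a)$ and equals $F_a(x)$ for $a\in\Sigma$. The acceptance bit on the finitely many reachable states also extends to a nonnegative piecewise linear function. Every piecewise linear function on a box is a maximum of minima of affine functions [17].

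Consider the functions on this box that some $\ell_1$ unit with $\sigma(\xi)=\xi$, in some feedforward network, computes up to an additive constant. Choosing centers outside the ranges of the inputs shows that they are closed under linear combinations. Choosing the center equal to the additive constant gives the exact absolute value. Hence they are closed under maxima and minima, and nonnegative values can be produced exactly.

Only addition requires a unit with more than one input. With the Euclidean norm, the sum of two nonnegative signals is $\|(\sqrt y,\sqrt{y'})\|_2^2$. $\Box$

## 4 Optimality of the Construction

In this section the maps $F_a$ are arbitrary. Lemma 4 finds a group inside the network. Its first assertion is the familiar compactness argument for isolated cut points [20] (cf. [13]). Lemma 5 contains the geometric argument, and Lemma 6 supplies its algebraic hypothesis.

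**Lemma 4** *Suppose that a neuromaton with finite amplification $\Lambda$ recognizes $L$. Then $L$ is regular. For every nontrivial group $T$ dividing $M(L)$, there are a path-connected set $Y\subseteq X$, a group $G$ of $\Lambda$-Lipschitz bijections of $Y$, and a normal subgroup $K$ with $G/K\cong T$, such that the $K$-orbits are compact and $T$ permutes them nontrivially.*

PROOF. Let $\mathcal M$ be the closure of $\{F_w\,;\ w\in\Sigma^*\}$ in the uniform metric. By the Arzelà–Ascoli theorem it is a compact monoid of $\Lambda$-Lipschitz maps, and composition in $\mathcal M$ is continuous.

If $F_u$ and $F_v$ are at uniform distance less than $\gamma/\Lambda$, then (2) and (3) show that $wuw'\in L$ iff $wvw'\in L$, for all $w,w'$. So there are finitely many syntactic classes, and $L$ is regular. Moreover, the assignment to $F_u$ of the class of $u$ extends to a locally constant surjection $\mathcal M\to M(L)$ that reverses products. Restricting it and composing with inversion in $T$, we obtain a closed subsemigroup of $\mathcal M$ with a locally constant homomorphism $\psi$ onto $T$.

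By compactness and Zorn's lemma, this semigroup contains a minimal closed subsemigroup $G$ with $\psi(G)=T$. For $g\in G$, both $gG$ and $Gg$ are closed subsemigroups mapping onto $T$. Hence $gG=Gg=G$, and $G$ is a group.

Let $e$ be its identity, $Y=e(X)$ and $K=\ker\psi$. The set $Y$ is path-connected, and the $K$-orbits are compact. Since $g=ege$ for all $g\in G$, the group acts faithfully on $Y$. Choose $x\in Y$ that is not fixed by $G$. Its stabilizer $G_x$ is a proper closed subgroup, so $\psi(G_x)\ne T$ by minimality. The stabilizer of the orbit $Kx$ in $T$ is exactly $\psi(G_x)$. $\Box$

Call a finite simple group $T$ *$k$-filling* if every subset $A\subseteq T$ with $1\in A=A^{-1}$ and $|A|>|T|/\mu(T)$ satisfies $A^k=T$. Such a subset generates $T$, because it is larger than every proper subgroup. The definition asks that it do so in $k$ steps.

**Lemma 5** *Let $n\ge2$, and let $Y,G,K,T$ be as in Lemma 4, with $T$ nonabelian, simple and $k$-filling. Then*

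$$\mu(T)\le(5\cdot10^6\,k^3\Lambda)^{n-1}.\tag{11}$$

PROOF. Write $[y]=Ky$ and regard the elements of $T$ as cosets, so that $t[y]=\{gy\,;\ g\in t\}$. Fix $x$ such that $T$ moves $[x]$.

*Choice of scale.* Call a ball *heavy* if it meets $t[x]$ for at least half of all $t\in T$. The distinct sets $t[x]$ are compact and disjoint, and there are at least five of them. Hence all sufficiently small balls are not heavy. Choose a heavy ball whose radius is less than twice the infimum of the radii of heavy balls. After multiplying the norm by a constant, this ball is $B(z,1)$, and no ball of radius $1/2$ is heavy.

*An invariant pseudometric.* For $K$-orbits $O,O'$ define

$$\Delta(O,O')=\max_{u\in B(z,1)}\bigl|\min(1,\operatorname{dist}(u,O))-\min(1,\operatorname{dist}(u,O'))\bigr|,\tag{12}$$

$$\delta(O,O')=\frac1{|T|}\sum_{t\in T}\Delta(tO,tO').\tag{13}$$

Both are pseudometrics bounded by 1, and $\delta$ is invariant under $T$. The Hausdorff distance between $t[y]$ and $t[y']$ is at most $\Lambda\|y-y'\|$. Therefore

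$$\delta([y],[y'])\le\Lambda\|y-y'\|.\tag{14}$$

For at least half of all $t$, the set $t[x]$ contains a point $u\in B(z,1)$. For each such $t$, at least half of all $t'$ satisfy $\operatorname{dist}(u,t'[x])>1/2$. So the average of $\Delta(t[x],t'[x])$ over all pairs is at least $1/8$. Substituting $t'=ts$, we find $s_0\in T$ with

$$\delta([x],s_0[x])\ge1/8.\tag{15}$$

Put $\beta=1/(32k)$ and $A=\{s\in T\,;\ \delta([x],s[x])\le3\beta\}$. Then $1\in A=A^{-1}$. The triangle inequality and (15) give $s_0\notin A^k$. Since $T$ is $k$-filling,

$$|A|\le|T|/\mu(T).\tag{16}$$

*Many long curves.* Follow a path in $Y$ from $x$ to a point of $s_0[x]$, and stop at the first point $y$ with $\delta([x],[y])=\beta$. This point exists by (14) and (15). Let $\Gamma$ be the part of the path traversed. Since $\Delta\le1$, the set

$$W=\{t\in T\,;\ \Delta(t[x],t[y])>\beta/2\}$$

has at least $\beta|T|/2$ elements.

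Fix $t\in W$ and a point $u$ attaining the maximum in (12) for $t[x]$ and $t[y]$. The nearer of these two sets is at distance less than 1 from $u$. Its nearest point $p_t$ is an endpoint of a curve $\Gamma_t=g\Gamma$ with $g\in t$. The other endpoint belongs to the farther set, so its distance from $u$ exceeds $\|u-p_t\|+\beta/2$. Thus $\Gamma_t$ starts at $p_t\in B(z,2)$ and reaches a distance greater than $\beta/2$ from $p_t$.

*Separation of the curves.* By (16), a greedy choice gives $W'\subseteq W$ with $|W'|\ge\beta\mu(T)/2$ and $t^{-1}t'\notin A$ for all distinct $t,t'\in W'$. For such a pair, $\delta(t[x],t'[x])>3\beta$. Every $q\in\Gamma_t$ satisfies $\delta([q],t[x])\le\beta$, and likewise for $t'$. By (14),

$$\|q-q'\|>r:=\beta/\Lambda\qquad\text{for all }q\in\Gamma_t,\ q'\in\Gamma_{t'}.\tag{17}$$

*Volume count.* On each $\Gamma_t$ with $t\in W'$, choose points at distances $0,r,2r,\dots,\lfloor\Lambda/2\rfloor r$ from $p_t$. There are more than $\Lambda/2$ of them on each curve, and all the chosen points are at least $r$ apart. The open balls of radius $r/2$ around them are disjoint and lie in $B(z,3)$. Hence

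$$\frac{\beta\mu(T)}2\cdot\frac\Lambda2\le\Bigl(\frac{6\Lambda}\beta\Bigr)^n.$$

It follows that $\mu(T)\le24\beta^{-2}(6\Lambda/\beta)^{n-1}\le(144\Lambda/\beta^3)^{n-1}$, which implies (11). $\Box$

The next lemma uses the classification of finite simple groups and the following two published results.

**Product theorem** (Pyber and Szabó [19]; see also [2,7]). For every $r$ there are $c,\eta>0$ such that every generating subset $A$ of a finite simple group $T$ of Lie type of rank at most $r$ satisfies $A^3=T$ or $|A^3|\ge c|A|^{1+\eta}$.

**Minimal degrees** ([4], [8, Table 5.2.A], corrected in [6, Table 4]). Let $T$ be a simple linear, unitary, symplectic or orthogonal group whose natural module has dimension $d\ge8$ over a field with $q$ elements. (For unitary groups, $q$ is thus a square.) The tabulated values give

$$q^{d-2}\le\mu(T)\le q^d.\tag{18}$$

**Lemma 6** *For every $\varepsilon\in(0,1)$ there is $k$ such that every nonabelian finite simple group $T$ has a nonabelian simple $k$-filling divisor $T'$ with $\mu(T')\ge\frac12\mu(T)^{1-\varepsilon}$. If classical groups of dimension greater than $d_0$ are excluded, the same holds with $\varepsilon=0$ and with $k$ depending only on $d_0$.*

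PROOF. Every simple group is $|T|$-filling, so finitely many groups can be disregarded. These include the sporadic groups and the Tits group.

Let $T$ be of Lie type of rank at most $r$. By the order formulas, a Sylow subgroup for the defining characteristic has order at least $|T|^{1/3}$. A set with $|A|>|T|/\mu(T)$ therefore generates $T$ and has more than $|T|^{1/3}$ elements. For large $|T|$, the product theorem shows that each tripling either gives $T$ or multiplies $\log|A|$ by at least $1+\eta/2$. Hence $T$ is $k$-filling with $k$ depending only on $r$, and we take $T'=T$. This covers all exceptional groups and all classical groups of bounded dimension.

Let $T$ be alternating of degree $d\ge10$, so that $\mu(T)=d$. Choose a prime $p$ with $d/2<p<d$. The group $T'=\mathrm{PSL}_2(p)$ embeds in $T$ through its action on the projective line. It has rank one, and $\mu(T')\ge p$ because it contains an element of order $p$. This proves the second assertion.

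Finally, fix an even $r\ge\max(8,4/\varepsilon)$, and let $T$ be classical of dimension $d\ge(4r+4)/\varepsilon$ over a field with $q$ elements. Let $e$ be the largest odd integer with $re\le d-2$, so that $re>d-2-2r$. Take an $r$-dimensional space over the field with $q^e$ elements, with a form of the same kind as that of $T$. In the linear case no form is needed, and in the orthogonal case choose plus type.

Restricting scalars and composing the form with the trace gives a space of dimension $re$. It embeds in the natural module of $T$, as a nondegenerate subspace if there is a form (see [8, §4.3]). The corresponding quasisimple classical group of dimension $r$ is perfect, so it maps nontrivially into $T$. Its simple quotient $T'$ divides $T$ and has rank at most $r$. By (18),

$$\mu(T')\ge q^{e(r-2)}\ge q^{(d-2-2r)(1-2/r)}\ge q^{d(1-\varepsilon)}\ge\mu(T)^{1-\varepsilon}.\qquad\Box$$

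**Theorem 7** *For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ with the following property. If a neuromaton in any normed space of dimension $n\ge2$ recognizes $L$ with finite amplification $\Lambda$, then $L$ is regular and*

$$\Lambda\ge c_\varepsilon\,\mu(L)^{(1-\varepsilon)/(n-1)}.\tag{19}$$

*If the maximum in (4) is attained by a group that is not classical of dimension greater than $d_0$, then $\Lambda\ge c\,\mu(L)^{1/(n-1)}$, where $c>0$ depends only on $d_0$.*

PROOF. Regularity follows from Lemma 4. For solvable $L$, inequality (19) holds with any $c_\varepsilon\le1/2$. Otherwise let $T$ attain the maximum in (4), and take $T'$ and $k$ from Lemma 6. The group $T'$ divides $M(L)$, so Lemmas 4 and 5 apply to it. They give both assertions with the constant $10^{-7}k^{-3}$. $\Box$

Theorems 3 and 7 together prove (1). Only finitely many simple groups have a given minimal degree, so we also obtain a qualitative characterization.

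**Corollary 8** *For a family of regular languages the following are equivalent.*

*(a) Its members are recognized with a common bound on the number of state units and on the amplification, in norms that may depend on the language.*

*(b) In every three-dimensional normed space, its members are recognized by RBF neuromata with a common bound on the amplification.*

*(c) Only finitely many nonabelian simple groups divide the syntactic monoids of its members.*

## 5 Examples of Stable RBF Neuromata

For an odd prime $p$, consider the binary words in which the number of occurrences of $01$ as a scattered subword is divisible by $p$. The minimal automaton has $p^2$ states and is a cascade of two counters:

$$(i,j)\xrightarrow{\ 0\ }(i+1,j),\qquad(i,j)\xrightarrow{\ 1\ }(i,j+i).$$

Use the maximum norm on $\mathbb R^3$. In Lemma 2 take $v=(0,0,1)$, and let $J$ be the inclusion of the horizontal plane. With $\rho=1/(256\sqrt2\,p)$, the state $(i,j)$ is stored at

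$$\Bigl(\cos\frac{2\pi i}p+\frac\rho4\cos\frac{2\pi j}p,\ \ \sin\frac{2\pi i}p+\frac\rho4\sin\frac{2\pi j}p,\ \ -\frac1p-\rho-\frac\rho{4p}\Bigr).$$

The set $E(\mathcal Z)$ is a horizontal polygon on a stem, with $p$ small polygons suspended by their centers below its vertices. Symbol 0 turns the large polygon by one step and carries each small polygon to the next position. Symbol 1 turns the $i$th small polygon by $i$ steps. Each update first retracts the analog state onto this set.

The amplification is at most $256\sqrt2<363$ for every $p$, and further counters or resets would not change this bound. In contrast, amplification 1 in the maximum norm requires at least $\log_3p$ state units, by [11] applied to the words $01^t$.

Next, let the two input symbols act on $d\ge5$ points as an adjacent transposition and a full cycle. The words that fix the first point form a language with $d$ automaton states. The words that fix all points form a language with $d!$ automaton states. Both have the symmetric group as syntactic monoid.

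Every simple divisor $T$ of this group has $\mu(T)\le d$. Indeed, in a minimal subgroup mapping onto $T$, the stabilizer of a moved point has a proper image of index at most $d$. The alternating group attains this bound. Hence both languages satisfy

$$\Lambda(L,V)=\Theta\bigl(d^{1/(n-1)}\bigr)$$

for all $n\ge3$ and all norms, with absolute constants. The first language shows that the logarithmic number of state units in [23] is optimal in the worst case, up to a constant factor, for every norm and every constant amplification. The second shows that it can be exponentially far from optimal for a particular language.

## 6 Conclusions and Open Problems

The amplification of errors that a regular language forces on an analog recurrent network has been determined by the algebraic invariant $\mu(L)$, up to the factor $1-\varepsilon$ in the exponent and constants independent of the language, the dimension and the norm. Solvable computation can be carried out stably in three dimensions. At a prescribed large amplification $\Lambda$, nonsolvable computation requires about $1+\log\mu(L)/\log\Lambda$ state units.

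The construction does not economize on hidden units, and its margin decreases with the depth of the cascade. Some decrease relative to the diameter of $X$ is unavoidable, since distinct automaton states must be represented at least $\gamma/\Lambda$ apart. The joint trade-off between amplification, margin and network size remains open. So does the question of whether units with the maximum norm can replace the units in Theorem 3.

Two gaps remain in (1) itself. The loss of $\varepsilon$ would disappear if all nonabelian finite simple groups were $k$-filling for one absolute $k$, a property in the spirit of the covering results for quasirandom groups [5,16]. For $n=2$ the lower bound holds, but a stem cannot be attached to the center of a polygon within the plane. We expect that two state units do not suffice to recognize all solvable languages with bounded amplification.
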